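\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pc}{\mathbb{P}}
\newcommand{\Pp}{\mathbb{P}^{\perp}}
\newcommand{\hE}{\widehat{E}}

\title{Substructured Two-level Schwarz Methods with a Prescribed Convergence Factor for Diagonally Dominant M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For symmetric positive definite problems, local eigenvalue problems yield coarse spaces that guarantee the convergence rate of a two-level Schwarz method. For nonsymmetric problems, the corresponding bounds also contain global stability constants or the size of the nonsymmetric part.

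We remove these quantities for nonsingular M-matrices with nonnegative row sums, a class that contains upwind discretizations of convection-diffusion problems with arbitrary contrast and P\'eclet number. We work with the substructured two-level method of Ciaramella and Vanzan, with exact solves and one smoothing step. For every overlapping decomposition there are weights on the skeleton that make the parallel Schwarz operator nonexpansive. With these weights, no Galerkin coarse correction makes the iteration unstable, and the local singular vectors above any threshold $\theta\in(0,1)$ give a convergence factor of at most $\theta$. If the column sums are also nonnegative, we construct the weights and a matching partition of unity from Dirichlet problems on intersections of subdomains, so that the coarse space is obtained without any global solve. Its dimension is at most twice that of any coarse space with the same residual contraction, plus the number of repeated boundary nodes. For upwind schemes with divergence-free velocity, box subdomains and the usual restricted partition of unity, we also bound the dimension independently of the mesh size, in terms of the contrast and a local P\'eclet number.
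\end{abstract}

\section{Introduction}
Let $Lu=f$ be the linear system obtained by discretizing an elliptic partial differential equation. A two-level Schwarz method for this system alternates independent subdomain solves with a correction in a small coarse space $V_c$. One would like to choose a convergence factor $\theta$ in advance, let each subdomain select its own coarse functions, and be certain that the global iteration attains that factor.

For symmetric positive definite problems this is well understood. Local eigenvalue problems control the condition number of the additive Schwarz method \cite{DNSS,GenEO}. Optimal local approximation spaces \cite{BL} control the convergence factor of the restricted additive Schwarz (RAS) iteration \cite{SMS}. Both theories use that the coarse correction is an orthogonal projection in the energy inner product.

Without symmetry the coarse correction is oblique, and it may amplify the error. The results known to us fall into two groups. The first group concerns Schwarz methods. In the classical theory the coarse mesh must be sufficiently fine \cite{CW}. For spectral coarse spaces, the conditions in \cite{BDGMS} depend on the convection field and on the stability constant of the global problem. The estimate of Nataf and Parolin \cite{NP} is the product of a local threshold, coloring constants and a bound for the norm of the coarse projection, and this last factor is not controlled by the local problems. The algebraic coarse spaces of \cite{AJNT,AJR} perform well for convection-dominated problems, but are analyzed for symmetric positive definite matrices.

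The second group comes from algebraic multigrid. Abstract estimates for nonsymmetric two-grid methods are given in \cite{Notay20,Xu}, and optimal transfer operators are characterized by global eigenvalue problems in \cite{NR,Xu}. For M-matrices with nonnegative row and column sums, Notay \cite{Notay12} proves a bound that can be checked locally. It concerns a point smoother and small aggregates, so the coarse space contains a fixed fraction of the unknowns.

Our starting point is the spectral two-level substructured (S2S) method of Ciaramella and Vanzan \cite{CV}. It applies a Galerkin correction to $A=I-G$, where $G$ is the parallel Schwarz operator on the skeleton. In general $A$ is nonsymmetric, even for the Laplacian. Convergence is proved in \cite{CV} for coarse spaces of global eigenvectors of $G$. For local coarse functions, it is proved for two subdomains whose operators share an orthonormal eigenbasis. The same paper shows that a small perturbation of a coarse function can cause divergence. It also observes that the inner product defining the restriction operator can be chosen freely.

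We use this freedom to obtain a convergence theory for arbitrary decompositions. Let $L$ be a nonsingular M-matrix with nonnegative row sums, and consider S2S with exact solves and one smoothing step. We weight the nodes of the skeleton so that $\|G\|\le1$, and call such weights \emph{balanced}. Then S2S is well posed and stable for every coarse space (Theorem~\ref{thm:stable}). If $V_c$ contains the local singular vectors with singular value above $\theta$, then every iteration after the first reduces the weighted residual norm by the factor $\theta$ (Theorem~\ref{thm:main}). No other constant enters. In particular, the factor does not depend on the number or shape of the subdomains, on cross points, or on the coefficients.

Balanced weights are defined by a global adjoint inequality, so one may expect them to be as hard to compute as the solution. Our second main result is that they are not, if the partition of unity is chosen with them. When the column sums of $L$ are also nonnegative, we construct a partition of unity whose members are superharmonic for $L^\top$ in their subdomains, using only Dirichlet problems on intersections of subdomains (Theorem~\ref{thm:local}). It yields exactly balanced weights. A prescribed convergence factor is thus guaranteed by local computations alone. If instead the partition of unity is prescribed, as in RAS, then polylogarithmically many S2S iterations produce the weights (Theorem~\ref{thm:boot}).

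The difficulty of the problem appears only in the dimension of the coarse space. We compare this dimension with that of any global coarse space having the same residual contraction (Theorem~\ref{thm:opt}), and we bound it a priori for upwind schemes (Theorem~\ref{thm:dim}). The a priori bound grows with the contrast and the local P\'eclet number. On box decompositions it is independent of the mesh size for the RAS partition of unity. For the locally constructed partition we prove less: the bound has an extra term, logarithmic in two dimensions and of the size of the wire basket in three.

Several of our tools are known. The probabilistic view of Schwarz methods goes back to Lions \cite{Lions}, and one-level convergence for M-matrices is proved in weighted maximum norms in \cite{FS}. Norms weighted by a stationary distribution are standard for Markov chains, and are used to analyze aggregation methods in \cite{EVK}. Nonexpansive interface operators are the basis of the theory of Robin--Schwarz methods \cite{Claeys,Pechstein}. The abstract Lemma~\ref{lem:abstract} is in the spirit of \cite{Notay20,Xu}, and the continuation in Section~\ref{sec:boot} is adapted from \cite{AJSS,Cohen}. To our knowledge, the local construction of balanced weights and the resulting convergence theory for Dirichlet transmission conditions are new.

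Section~\ref{sec:schwarz} formulates the Schwarz method on the skeleton, and Section~\ref{sec:s2s} introduces the weights and the coarse space. Convergence and dimension are analyzed in Section~\ref{sec:conv}. The weights are computed in Section~\ref{sec:weights}, and Section~\ref{sec:concl} concludes. A mean value inequality is proved in the Appendix.

\section{Substructured Schwarz methods for M-matrices}\label{sec:schwarz}
Let $\Omega$ be a finite set of nodes and $L\in\R^{\Omega\times\Omega}$. Products, squares and inequalities of vectors are understood entrywise, and $\one$ is the vector of ones. We use two hypotheses.
\begin{itemize}
\item[(H1)] $L$ is nonsingular, $L_{xy}\le0$ for $x\ne y$, and $L\one\ge0$.
\item[(H2)] $L^\top\one\ge0$.
\end{itemize}
We assume (H1) throughout, and (H2) only where stated. By (H1), $L$ is a nonsingular M-matrix, so all its principal submatrices have nonnegative inverses \cite[Chapter 6]{BP}. This gives the maximum principle: if $Lv\ge0$ on a set $D$, and $v\ge0$ at the nodes outside $D$ that occur in these equations, then $v\ge0$ on $D$. The same holds for $L^\top$.

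\begin{example}[Upwind scheme]\label{ex:upwind}
Consider $-\operatorname{div}(a\nabla u)+\boldsymbol\beta\cdot\nabla u+cu$ with $\operatorname{div}\boldsymbol\beta=0$, $c\ge0$ and Dirichlet conditions, on a Cartesian mesh of size $h$. Identify the nodes with a finite set $\Omega\subset\Z^d$, write $x\sim y$ for neighbors in $\Z^d$, and extend vectors by zero. After scaling by $h^2$, the upwind finite-volume scheme is
\begin{equation}\label{eq:upwind}
(Lv)(x)=\sum_{y\sim x}k_{xy}\bigl(v(x)-v(y)\bigr)+h^2c(x)v(x),\qquad k_{xy}=a_{xy}+h\max\{\beta_{yx},0\}.
\end{equation}
Here $0<\alpha\le a_{xy}=a_{yx}\le\Lambda$, $\beta_{xy}=-\beta_{yx}$, $|\beta_{xy}|\le\beta$, and $\sum_{y\sim x}\beta_{xy}=0$ for $x\in\Omega$. The last condition means that $\sum_yk_{xy}=\sum_yk_{yx}$. Hence the row and column sums of $L$ are nonnegative, and
\begin{equation}\label{eq:coercive}
v^\top Lv\ge\frac12\sum_x\sum_{y\sim x}k_{xy}\bigl(v(x)-v(y)\bigr)^2\ge\alpha\|\nabla v\|_2^2,
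\end{equation}
where $\|\nabla v\|_2^2$ is the sum of the squared differences over the edges of $\Z^d$. Thus (H1) and (H2) hold.
\end{example}

Let $\Omega=\bigcup_{j\in\cI}\Omega_j$, with $\cI=\{1,\dots,N\}$, be any decomposition. Define the boundaries
\[
\Gamma_j:=\{y\in\Omega\setminus\Omega_j:\ L_{xy}\neq0\text{ for some }x\in\Omega_j\},\qquad \Gamma:=\bigcup_j\Gamma_j .
\]
Let $L_j$ be the principal submatrix of $L$ on $\Omega_j$, and let $E_j:=-L_j^{-1}L_{\Omega_j,\Gamma_j}$ be the harmonic extension from $\Gamma_j$ to $\Omega_j$. We pad $L_j^{-1}$ and $E_j$ with zeros to obtain $\Omega\times\Omega$ matrices. Every vector $v$ satisfies
\begin{equation}\label{eq:rep}
v=E_jv+L_j^{-1}Lv\quad\text{on }\Omega_j .
\end{equation}
We have $E_j\ge0$, and the choice $v=\one$ gives $E_j\one\le\one$.

A partition of unity is a family of vectors $\chi_j\ge0$ that vanish outside $\Omega_j$ and satisfy $\sum_j\chi_j=\one$. The parallel Schwarz method is
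\[
u_j^{k+1}=E_j\sum_{\ell}\chi_\ell u_\ell^{k}+L_j^{-1}f,\qquad j\in\cI .
\]
The glued iterates $\sum_j\chi_ju_j^k$ are those of RAS \cite{CS}, whose iteration matrix is
\[
B:=\sum_j\operatorname{diag}(\chi_j)E_j .
\]
The vector $s:=L^{-1}\one$ is positive, and \eqref{eq:rep} gives $E_js<s$ on $\Omega_j$. Hence $Bs<s$ and $\rho(B)<1$.

Only values on $\Gamma$ are exchanged, and nodes whose values are never used may be discarded. We therefore take a skeleton $\cS\subseteq\Gamma$, with local parts $\cS_j:=\{x\in\cS:\chi_j(x)>0\}$, such that
\begin{equation}\label{eq:closed}
E_j(x,y)=0\quad\text{for }x\in\cS_j,\ y\notin\cS .
\end{equation}
The choice $\cS=\Gamma$ is always admissible. Let $\cH:=\R^{\cS_1}\times\dots\times\R^{\cS_N}$. For $w\in\cH$, set $\overline w:=\sum_j\chi_jw_j$ on $\cS$ and $\overline w:=0$ elsewhere. Define
\[
(Gw)_j:=(E_j\overline w)|_{\cS_j},\qquad b_j:=(L_j^{-1}f)|_{\cS_j},\qquad A:=I-G .
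\]
By \eqref{eq:rep} and \eqref{eq:closed}, the traces $w^*:=(u|_{\cS_j})_j$ of the solution satisfy $Aw^*=b$. The nonnegative matrix $G$ strictly decreases the positive vector $(s|_{\cS_j})_j$, so $\rho(G)<1$ and $A$ is invertible. This is the discrete form of the substructured system of \cite[Section 2]{CV}, up to the diagonal change of variables $w_j\mapsto\chi_jw_j$.

\section{The S2S method with balanced weights}\label{sec:s2s}
Fix an inner product on $\cH$ and a subspace $V_c$ of dimension $m$. Let $P:\R^m\to\cH$ have range $V_c$, let $R:=P^*$ be its adjoint, and set $A_c:=RAP$. One S2S iteration is
\begin{equation}\label{eq:s2s}
w^{k+1/2}=Gw^k+b,\qquad w^{k+1}=w^{k+1/2}+PA_c^{-1}R\,(b-Aw^{k+1/2}).
\end{equation}
After the first iteration, it can be implemented with one solve per subdomain \cite[Appendix]{CV}. The errors $e^k:=w^*-w^k$ satisfy $e^{k+1}=Te^k$, where
\begin{equation}\label{eq:T}
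T:=(I-PA_c^{-1}RA)\,G .
\end{equation}
The residuals are $r^k:=Ae^k$. It remains to choose the inner product and $V_c$.

\begin{definition}[Balanced weight]
A vector $\pi\ge0$ on $\Omega$ is \emph{balanced} for the partition of unity $(\chi_j)$ if $B^\top\pi\le\pi$.
\end{definition}

With a balanced weight we associate the nonnegative vectors
\[
\pi_j:=\chi_j\pi,\qquad \mu_j:=E_j^\top\pi_j,\qquad \phi_j:=L_j^{-\top}\pi_j,\qquad \mu:=\sum_j\mu_j=B^\top\pi,\qquad\phi:=\sum_j\phi_j .
\]
One can think of $\pi_j$ as a mass injected into $\Omega_j$, and of $\mu_j$ as the resulting outflow through $\Gamma_j$. Transposing \eqref{eq:rep} gives
\begin{equation}\label{eq:flux}
L^\top\phi_j=\pi_j-\mu_j,\qquad L^\top\phi=\pi-\mu .
\end{equation}
These two identities hold for any $\pi$, balanced or not. Balanced weights exist for every partition of unity: take $\pi=(I-B^\top)^{-1}q$ with $q\ge0$. This weight is positive if $q$ is. Under (H2), the choice $q=L^\top\one$ gives $\phi=\one$. We discuss the computation of $\pi$ in Section~\ref{sec:weights}.

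Given a balanced weight, we take $\cS:=\{x\in\Gamma:\pi(x)>0\}$. If $\pi_j(x)>0$ and $E_j(x,y)>0$, then $\pi(y)\ge\mu_j(y)>0$, so \eqref{eq:closed} holds. We equip $\cH$ with the diagonal inner product
\begin{equation}\label{eq:ip}
\langle v,w\rangle:=\sum_j\sum_{x\in\cS_j}\pi_j(x)\,v_j(x)\,w_j(x).
\end{equation}
On the set $\Gamma_j^+:=\{\mu_j>0\}\subseteq\Gamma_j\cap\cS$ we use the weight $\omega_j:=\mu_j\pi/\mu$, extended by zero. Thus
\begin{equation}\label{eq:omega}
\omega_j\ge\mu_j,\qquad \sum_j\omega_j=\pi\quad\text{on }\Gamma^+:=\bigcup_j\Gamma_j^+ .
\end{equation}
Write $\|g\|_\nu^2:=\sum_x\nu(x)g(x)^2$ for a weight $\nu$, and define the local operators
\[
\hE_j:\ell^2(\Gamma_j^+,\omega_j)\to\ell^2(\cS_j,\pi_j),\qquad \hE_jg:=(E_jg)|_{\cS_j}.
\]
Since $E_j(x,y)=0$ for $x\in\cS_j$ and $y\notin\Gamma_j^+$, we have $(Gw)_j=\hE_j(\overline w|_{\Gamma_j^+})$.

\begin{lemma}[The Schwarz operator is nonexpansive]\label{lem:contr}
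If $\pi$ is balanced, then $\|\hE_j\|\le1$ for all $j$, and $\sum_j\|\overline w\|_{\omega_j}^2\le\|\overline w\|_\pi^2\le\|w\|^2$ for all $w\in\cH$. In particular, $\|G\|\le1$.
\end{lemma}
\begin{proof}
Since $E_j\ge0$ and $E_j\one\le\one$, the Cauchy--Schwarz inequality gives $(E_jg)^2\le E_j(g^2)$. Hence
\[
\|\hE_jg\|_{\pi_j}^2\le\pi_j^\top E_j(g^2)=\|g\|_{\mu_j}^2\le\|g\|_{\omega_j}^2 .
\]
The second claim follows from \eqref{eq:omega} and $\overline w^2\le\sum_j\chi_jw_j^2$. The two claims together give $\|Gw\|\le\|w\|$.
\end{proof}

Now fix a threshold $\theta\in(0,1)$. In each subdomain we solve the self-adjoint eigenvalue problem
\begin{equation}\label{eq:evp}
\hE_j\hE_j^*\psi=\sigma^2\psi,\qquad\psi\in\R^{\cS_j}.
\end{equation}
Applying $\hE_j\hE_j^*$ costs one solve with $L_j^\top$ and one with $L_j$. Let $V_{j,\theta}$ be the span of the eigenvectors with $\sigma>\theta$. Our coarse space is
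\[
V_\theta:=V_{1,\theta}\times\dots\times V_{N,\theta}\subseteq\cH .
\]
The corresponding matrix $A_c$ couples only neighboring subdomains.

\section{Convergence analysis}\label{sec:conv}
In Sections~\ref{sec:inv} and~\ref{sec:global}, $\cH$ is any finite-dimensional real inner-product space, and $G$ is any operator for which $A=I-G$ is invertible. We denote by $\Pc$ the orthogonal projection onto $V_c$, and set $\Pp:=I-\Pc$. Note that $Rv=0$ if and only if $\Pc v=0$.

\subsection{Invertibility of the coarse matrix}\label{sec:inv}
A direct expansion gives
\begin{equation}\label{eq:polar}
2\langle Av,v\rangle=\|v\|^2-\|Gv\|^2+\|Av\|^2 .
\end{equation}
Hence, if $\|G\|\le1$, then $\|v\|_A:=\langle Av,v\rangle^{1/2}$ is a norm on $\cH$.

\begin{lemma}[Well-posedness of S2S]\label{lem:inv}
If $\|G\|\le1$, then $A_c$ is invertible for every coarse space.
\end{lemma}
\begin{proof}
For $z\ne0$ we have $z^\top A_cz=\|Pz\|_A^2>0$.
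\end{proof}

\subsection{Arbitrary coarse functions}\label{sec:global}
The next lemma compares the part of $Gv$ that the coarse space misses with the amount by which $G$ decreases $\|v\|^2$. It requires no bound on the coarse projection.

\begin{lemma}[Two-level estimate]\label{lem:abstract}
Let $\|G\|\le1$ and $\theta\in(0,1]$, and assume that
\begin{equation}\label{eq:approx}
(1-\theta^2)\|\Pp Gv\|^2\le\theta^2\bigl(\|v\|^2-\|Gv\|^2\bigr)\quad\text{for all }v\in\cH .
\end{equation}
Then
\begin{equation}\label{eq:res}
\|ATe\|\le\theta\,\|Ae\|\quad\text{whenever }RAe=0 .
\end{equation}
If $\theta<1$, then for all $e^0\in\cH$ and $k\ge1$ the errors $e^k=T^ke^0$ satisfy
\begin{equation}\label{eq:err}
\|e^k\|^2-\|Ge^k\|^2\le\frac{2\theta^{2k}}{1-\theta^2}\|e^0\|_A^2,\qquad
\|e^k\|_A^2\le\frac{2\theta^{2k}}{1-\theta}\|e^0\|_A^2 .
\end{equation}
\end{lemma}
\begin{proof}
By the Pythagorean theorem, \eqref{eq:approx} is equivalent to
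\begin{equation}\label{eq:approx2}
\|\Pp Gv\|^2\le\theta^2\bigl(\|v\|^2-\|\Pc Gv\|^2\bigr).
\end{equation}
From \eqref{eq:T} we read off that $\Pc AT=0$ and $\Pp T=\Pp G$.

Let $r=Ae$ with $\Pc r=0$, and write $Te=Ge-z$ with $z\in V_c$. Since $A$ and $G$ commute,
\[
ATe=Gr-Az=G(r+z)-z .
\]
Set $v:=r+z$. The relation $\Pc ATe=0$ gives $\Pc Gv=z$ and $ATe=\Pp Gv$. Since $\|v\|^2=\|r\|^2+\|z\|^2$, inequality \eqref{eq:approx2} becomes $\|ATe\|^2\le\theta^2\|r\|^2$. This proves \eqref{eq:res}.

Now let $\theta<1$ and $k\ge1$. Then $\Pc Ge^k=\Pc e^k$ and $\Pp Ge^k=\Pp e^{k+1}$. Thus \eqref{eq:approx2} with $v=e^k$ gives $\|\Pp e^{k+1}\|\le\theta\|\Pp e^k\|$. For the first step, \eqref{eq:approx} and \eqref{eq:polar} give $(1-\theta^2)\|\Pp e^1\|^2\le2\theta^2\|e^0\|_A^2$. Therefore
\[
\|\Pp e^k\|^2\le\frac{2\theta^{2k}}{1-\theta^2}\|e^0\|_A^2 .
\]
Both estimates in \eqref{eq:err} follow, because
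\[
\|e^k\|^2-\|Ge^k\|^2=\|\Pp e^k\|^2-\|\Pp e^{k+1}\|^2
\]
and
\[
\|e^k\|_A^2=\langle\Pp e^k-\Pp e^{k+1},\Pp e^k\rangle\le(1+\theta)\|\Pp e^k\|^2 .\qedhere
\]
\end{proof}

A first consequence is a characterization of the inner products for which no coarse space can do harm.

\begin{theorem}[Stability for all coarse spaces]\label{thm:stable}
If $\|G\|\le1$, then for every coarse space the iteration \eqref{eq:s2s} is well defined, $\|r^{k+1}\|\le\|r^k\|$ for $k\ge1$, and $\rho(T)\le1$. If $\|G\|>1$, then there is a coarse space for which either $A_c$ is singular or $\rho(T)>1$.
\end{theorem}
\begin{proof}
If $\|G\|\le1$, then \eqref{eq:approx} holds with $\theta=1$. Since $Rr^k=0$ for $k\ge1$, the first claim follows from Lemmas~\ref{lem:inv} and~\ref{lem:abstract}.

If $\|Gz\|>\|z\|$ for some $z$, let $V_c$ be the orthogonal complement of $Az$, and suppose that $A_c$ is invertible. Since $\Pc AT=0$, the range of $T$ lies in the span of $z$. Thus $Tz=\lambda z$ for some $\lambda$. Moreover $\Pc Gz=\Pc z$, so $|\lambda|\,\|\Pp z\|=\|\Pp Gz\|>\|\Pp z\|$. Hence $|\lambda|>1$.
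\end{proof}

The exponential divergence reported in \cite[Section 6.3]{CV} therefore cannot occur with balanced weights, however the coarse functions are generated.

\subsection{Local coarse functions}
We return to the Schwarz operator and the inner product \eqref{eq:ip}.

\begin{theorem}[Convergence with a prescribed factor]\label{thm:main}
Assume (H1). Take any decomposition, any partition of unity, any balanced weight and any $\theta\in(0,1)$. If $V_c\supseteq V_\theta$, then $A_c$ is invertible and \eqref{eq:res} and \eqref{eq:err} hold. In particular, for every initial guess and all $k\ge1$,
\[
\|r^{k+1}\|\le\theta\,\|r^k\|,\qquad \|T^k\|_A\le\sqrt{\frac{2}{1-\theta}}\;\theta^k,\qquad\rho(T)\le\theta .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:contr}, every singular value $\sigma$ of $\hE_j$ satisfies $1-\sigma^2\ge0$. Those with $\sigma\le\theta$ also satisfy $(1-\theta^2)\sigma^2\le\theta^2(1-\sigma^2)$. Expanding $g$ in right singular vectors, we obtain
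\begin{equation}\label{eq:localapprox}
(1-\theta^2)\min_{\psi\in V_{j,\theta}}\|\hE_jg-\psi\|_{\pi_j}^2\le\theta^2\bigl(\|g\|_{\omega_j}^2-\|\hE_jg\|_{\pi_j}^2\bigr).
\end{equation}
Take $g=\overline v|_{\Gamma_j^+}$ and sum over $j$. The left-hand sides add up to at least $(1-\theta^2)\|\Pp Gv\|^2$, because $V_c\supseteq V_\theta$. The right-hand sides add up to at most $\theta^2(\|v\|^2-\|Gv\|^2)$, by Lemma~\ref{lem:contr}. Thus \eqref{eq:approx} holds, and Lemmas~\ref{lem:inv} and~\ref{lem:abstract} apply.
\end{proof}

\begin{remark}
The proof uses the spaces $V_{j,\theta}$ only through \eqref{eq:localapprox}. Other local coarse functions, such as constants or Fourier modes on the interfaces, can therefore be certified by checking \eqref{eq:localapprox} in each subdomain.
\end{remark}

The weights may vary over many orders of magnitude. To show that this does not hide a large error, we derive an estimate in the volume. Let $Dv(x)$ be the vector with entries $|L_{xy}|^{1/2}(v(x)-v(y))$ for $y\neq x$, and one further entry $(L\one)(x)^{1/2}v(x)$. It is the discrete counterpart of $a^{1/2}\nabla v$, and a direct expansion gives
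\begin{equation}\label{eq:carre}
|Dv|^2=2v\,Lv-L(v^2).
\end{equation}

\begin{corollary}[Error in the volume]\label{cor:vol}
In the setting of Theorem~\ref{thm:main}, let $w^0=0$. Let $\widetilde u_j^k$ solve $L\widetilde u_j^k=f$ on $\Omega_j$, with $\widetilde u_j^k=\overline{w^k}$ outside $\Omega_j$. Then, for $k\ge1$,
\[
\sum_j\sum_{x\in\Omega_j}\phi_j(x)\,|D(u-\widetilde u_j^k)(x)|^2\le\frac{2\theta^{2k}}{1-\theta^2}\,\|\phi f\|_1\|u\|_\infty .
\]
In particular, if $\phi=\one$, then
\begin{equation}\label{eq:fluxerr}
\sum_{x\in\Omega}\Bigl|Du(x)-\sum_j\phi_j(x)D\widetilde u_j^k(x)\Bigr|^2\le\frac{2\theta^{2k}}{1-\theta^2}\,\|f\|_1\|u\|_\infty .
\end{equation}
\end{corollary}
\begin{proof}
The vector $v:=u-\widetilde u_j^k$ satisfies $Lv=0$ on $\Omega_j$. It equals $\overline{e^k}$ on $\Gamma_j^+$ and $(Ge^k)_j$ on $\cS_j$. By \eqref{eq:carre} and \eqref{eq:flux},
\[
\sum_x\phi_j|Dv|^2=-\phi_j^\top L(v^2)=\sum_x(\mu_j-\pi_j)v^2\le\|\overline{e^k}\|_{\omega_j}^2-\|(Ge^k)_j\|_{\pi_j}^2 .
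\]
The sum over $j$ is at most $\|e^k\|^2-\|Ge^k\|^2$. Now use \eqref{eq:err} together with
\[
\|e^0\|_A^2=\langle b,w^*\rangle\le\|u\|_\infty\sum_j\pi_j^\top L_j^{-1}|f|=\|u\|_\infty\|\phi f\|_1 .
\]
Estimate \eqref{eq:fluxerr} follows by convexity.
\end{proof}

The norms in \eqref{eq:fluxerr} do not involve $\pi$, and $\|f\|_1\|u\|_\infty$ is the elementary bound for the energy $u^\top Lu$ of the solution.

\subsection{Dimension of the coarse space}
We first compare $V_\theta$ with arbitrary coarse corrections. These may be global, and $R$ need not be the adjoint of $P$. Let
\[
n_0:=\sum_j|\Gamma_j|-|\Gamma|
\]
count the repetitions among the boundary nodes.

\begin{theorem}[Comparison with global coarse spaces]\label{thm:opt}
Assume (H1), and fix a balanced weight and $\theta\in(0,1)$. Let $P:\R^m\to\cH$ and $R:\cH\to\R^m$ be any linear maps such that $RAP$ is invertible and the operator \eqref{eq:T} satisfies \eqref{eq:res}. Then
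\[
\dim V_\theta\le2m+n_0 .
\]
\end{theorem}
\begin{proof}
Consider the families $(g_j)_j$ in which each $g_j$ is a combination of right singular vectors of $\hE_j$ with $\sigma>\theta$. They form a space of dimension $\dim V_\theta$. At most $n_0$ linear conditions ensure that the $g_j$ are the restrictions of one vector $g$ on $\Gamma^+$. Extend $g$ by zero and set $r:=(g|_{\cS_j})_j$. Then $\overline r=g$, and $\|r\|^2=\sum_j\|g_j\|_{\omega_j}^2$ by \eqref{eq:omega}. Hence $\|Gr\|>\theta\|r\|$ unless $g=0$.

If $\dim V_\theta>2m+n_0$, we can choose $g\ne0$ such that also $Rr=0$ and $RGr=0$. For $e:=A^{-1}r$ we then have $RAe=0$ and $ATe=Gr$, which contradicts \eqref{eq:res}.
\end{proof}

We have $n_0=0$ if the boundaries are disjoint, as for strips. We have $n_0=O(N)$ if each boundary meets the others in a bounded number of nodes, as for planar subdomains whose boundaries cross transversally. In these cases a global optimization of $P$ and $R$ saves at most a factor of two and $O(1)$ functions per subdomain. The comparison concerns the contraction \eqref{eq:res} in the given norm, and not the spectral radius.

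Next we give a bound that is the same for all balanced weights.

\begin{lemma}[Weight-independent bound]\label{lem:HS}
For every balanced weight and every $j$ with $\cS_j\neq\emptyset$,
\[
\dim V_{j,\theta}\le\theta^{-2}\sum_{y\in\Gamma_j}\max_{x\in\cS_j}E_j(x,y).
\]
\end{lemma}
\begin{proof}
The number $\theta^2\dim V_{j,\theta}$ is at most the squared Hilbert--Schmidt norm of $\hE_j$, which equals
\[
\sum_{y\in\Gamma_j^+}\frac1{\omega_j(y)}\sum_{x\in\cS_j}\pi_j(x)E_j(x,y)^2 .
\]
Bound one factor $E_j(x,y)$ by its maximum over $x$, and use $\sum_x\pi_j(x)E_j(x,y)\le\omega_j(y)$.
\end{proof}

We evaluate this bound for Example~\ref{ex:upwind}. Let $Q(z,r):=\{x\in\Z^d:|x-z|_\infty\le r\}$. Fix a length $\delta>0$, typically the overlap, and set
\[
\kappa:=\frac{\Lambda+\beta\delta}{\alpha}.
\]
This is the sum of the contrast and a local P\'eclet number. Let $W_j$ be the least number of cubes $Q(z,r)$ needed to cover $\Gamma_j$, subject to $r\in\Z$, $0\le r\le\delta/h$ and $Q(z,2r)\cap\cS_j=\emptyset$. Such a cover exists, since $r=0$ is allowed. Below, $C_d$ denotes constants that depend only on $d$.

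\begin{theorem}[A priori bound for upwind schemes]\label{thm:dim}
For the matrix \eqref{eq:upwind}, any decomposition, any partition of unity and any balanced weight,
\[
\dim V_{j,\theta}\le C_d\,\theta^{-2}\kappa^{d/2}\,W_j .
\]
\end{theorem}
\begin{proof}
We may assume $\cS_j\ne\emptyset$. For $y\in\Gamma_j$, let $g_y$ equal $E_j(\cdot,y)$ on $\Omega_j$, one at $y$, and zero elsewhere. Then $g_y\ge0$, $Lg_y\le0$ on $\Omega\setminus\{y\}$, and $\sum_yg_y\le1$ everywhere.

Take a cube $Q(z,r)$ of the cover and $y\in\Gamma_j\cap Q(z,r)$. By the maximum principle, the maximum of $g_y$ outside $Q(z,2r)$ is attained at a point $x_y$ with $|x_y-z|_\infty=2r+1$. The cube $Q(x_y,r)$ does not contain $y$, and it lies in $Q(z,3r+1)$. Lemma~\ref{lem:mv} in the Appendix therefore gives
\[
\max_{x\in\cS_j}E_j(x,y)\le g_y(x_y)\le\frac{C_d\kappa^{d/2}}{(r+1)^d}\sum_{x\in Q(z,3r+1)}g_y(x).
\]
The cube $Q(z,3r+1)$ has at most $6^d(r+1)^d$ points. Hence the sum over $y\in\Gamma_j\cap Q(z,r)$ is at most $6^dC_d\kappa^{d/2}$. Sum over the cover and apply Lemma~\ref{lem:HS}.
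\end{proof}

\begin{example}[Box decompositions]\label{ex:boxes}
Let $\Omega$ be a box. In each direction take intervals of length between $3\delta$ and $H$, with consecutive intervals overlapping by $\delta\ge2h$, and let the $\Omega_j$ be their products.

The RAS partition of unity cuts each overlap in the middle. Then $\cS_j$ is at a distance of order $\delta$ from $\Gamma_j$, so $W_j\le C_d(H/\delta)^{d-1}$ and
\[
\dim V_\theta\le C_d\,\theta^{-2}\kappa^{d/2}(H/\delta)^{d-1}N ,
\]
independently of $h$.

For an arbitrary partition of unity, $\cS_j$ lies in at most $2d$ hyperplanes, and it may approach $\Gamma_j$ where these meet a face orthogonally. The boundary nodes at distance about $2^ih<\delta$ from such intersections are covered by $O((H/(2^ih))^{d-2})$ admissible cubes. Summing over $i$ gives $W_j=O(H/\delta+\log(\delta/h))$ for $d=2$, and $W_j=O((H/\delta)^2+H/h)$ for $d=3$.
\end{example}

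\section{Numerical construction of the weights}\label{sec:weights}
The formula $\pi=(I-B^\top)^{-1}q$ requires a global solve of the same kind as the original problem. We give two ways to avoid this circularity.

\subsection{A local construction}
Assume (H2) and set $q:=L^\top\one\ge0$. We call a partition of unity $(\phi_j)$ \emph{superharmonic} if
\[
L^\top\phi_j\ge0\quad\text{on }\Omega_j,\qquad j\in\cI .
\]
Given such a partition, define
\begin{equation}\label{eq:fromphi}
\pi_j:=\begin{cases}L^\top\phi_j&\text{on }\Omega_j,\\0&\text{elsewhere,}\end{cases}
\qquad\pi:=\sum_j\pi_j,\qquad
\chi_j:=\begin{cases}\pi_j/\pi&\text{where }\pi>0,\\ \phi_j&\text{elsewhere.}\end{cases}
\end{equation}
Then $(\chi_j)$ is a partition of unity, $\pi_j=\chi_j\pi$ and $\phi_j=L_j^{-\top}\pi_j$, in agreement with Section~\ref{sec:s2s}. By \eqref{eq:flux}, $\pi-\mu=L^\top\one\ge0$. Hence $\pi$ is balanced, and $\phi=\one$.

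\begin{example}[The Laplacian on boxes]
Take $a=1$, $\boldsymbol\beta=0$, $c=0$ and the decomposition of Example~\ref{ex:boxes}. The one-dimensional cutoff functions that are linear across the overlaps are concave on their own intervals. Their tensor products therefore form a superharmonic partition of unity. Away from the outer boundary, $\pi(x)$ is $h/\delta$ times the number of interface hyperplanes through $x$. In this case the balanced weight is a multiple of the discrete surface measure of the skeleton.
\end{example}

For general coefficients and subdomains, the construction is guided by the random walk associated with $L^\top$. Among the subdomains that contain $x$, we ask which one the walk started at $x$ leaves last. The value $\phi_j(x)$ is the probability that this is $\Omega_j$, with ties resolved in favor of the smallest index. The definition and the proof below are purely algebraic.

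Let $J(x):=\{j:x\in\Omega_j\}$ and $\Omega_J:=\bigcap_{j\in J}\Omega_j$, and let $\mathbf e_1,\dots,\mathbf e_N$ be the canonical basis of $\R^N$. For nonempty $J\subseteq\cI$, define $\Phi^J:\Omega\to\R^N$ by induction on $|J|$ as the solution of the Dirichlet problem
\begin{equation}\label{eq:Phi}
\begin{aligned}
(L^\top\Phi^J)(x)&=q(x)\,\mathbf e_{\min J}&&\text{for }x\in\Omega_J,\\
\Phi^J(y)&=\Phi^{J\cap J(y)}(y)&&\text{for }y\notin\Omega_J\text{ with }J\cap J(y)\ne\emptyset,\\
\Phi^J(y)&=\mathbf e_{\min J}&&\text{for }y\text{ with }J\cap J(y)=\emptyset .
\end{aligned}
\end{equation}
Here $L^\top$ acts on each component. The recursion is well defined, because $J\cap J(y)$ is a proper subset of $J$ when $y\notin\Omega_J$. The identity in the second line also holds, trivially, for $y\in\Omega_J$.

\begin{theorem}[Local superharmonic partition of unity]\label{thm:local}
Assume (H1) and (H2). For every decomposition, the vectors
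\[
\phi_j(x):=\Phi_j^{J(x)}(x),\qquad j\in\cI,
\]
form a superharmonic partition of unity. Consequently, the partition $(\chi_j)$ and the weight $\pi$ in \eqref{eq:fromphi} satisfy the hypotheses of Theorem~\ref{thm:main}, and \eqref{eq:fluxerr} holds.
\end{theorem}
\begin{proof}
We first show that each $\Phi^J(x)$ is a probability vector supported in $J$. By induction on $|J|$, this holds outside $\Omega_J$. The maximum principle then gives $\Phi^J\ge0$. Uniqueness for the Dirichlet problem gives $\Phi^J_j=0$ for $j\notin J$. It also gives $\sum_j\Phi^J_j=\one$, because $L^\top\one=q$. In particular, $(\phi_j)$ is a partition of unity.

Next we prove the monotonicity property
\begin{equation}\label{eq:mono}
\Phi_j^K\le\Phi_j^J\quad\text{on }\Omega\qquad\text{whenever }j\in J\subseteq K,
\end{equation}
by induction on $|K|$. Since $j=\min K$ implies $j=\min J$, we have
\begin{equation}\label{eq:tie}
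(\mathbf e_{\min K})_j\le(\mathbf e_{\min J})_j .
\end{equation}
Let $y\notin\Omega_K$, and set $J':=J\cap J(y)$ and $K':=K\cap J(y)$. Then $J'\subseteq K'\subsetneq K$, and there are three cases.
\begin{itemize}
\item If $j\in J(y)$, then $j\in J'$. The induction hypothesis gives $\Phi_j^K(y)=\Phi_j^{K'}(y)\le\Phi_j^{J'}(y)=\Phi_j^J(y)$.
\item If $j\notin J(y)$ and $K'\ne\emptyset$, then $\Phi_j^K(y)=\Phi_j^{K'}(y)=0$.
\item If $K'=\emptyset$, then $J'=\emptyset$, and the required inequality is \eqref{eq:tie}.
\end{itemize}
Thus \eqref{eq:mono} holds outside $\Omega_K$. On $\Omega_K\subseteq\Omega_J$ we have $L^\top(\Phi_j^J-\Phi_j^K)\ge0$, by \eqref{eq:tie} and $q\ge0$. The maximum principle completes the induction.

Finally, fix $x\in\Omega_j$ and let $J:=J(x)$. The second line of \eqref{eq:Phi} shows that $\phi_j=\Phi_j^{\cI}$. By \eqref{eq:mono}, we have $\phi_j\le\Phi_j^J$ on $\Omega$, with equality at $x$. The off-diagonal entries of $L^\top$ are nonpositive, so
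\[
(L^\top\phi_j)(x)\ge(L^\top\Phi_j^J)(x)=q(x)\,(\mathbf e_{\min J})_j\ge0 .\qedhere
\]
\end{proof}

We have $\Phi^{\{j\}}\equiv\mathbf e_j$, and only sets $J$ with $\Omega_J\neq\emptyset$ are needed to evaluate $\phi_j$. With $M:=\max_x|J(x)|$, the set-up is as follows.
\begin{enumerate}
\item For $i=2,\dots,M$, solve \eqref{eq:Phi} in parallel on all nonempty intersections of $i$ subdomains.
\item Compute $\pi_j$ and $\mu_j$ from $L^\top\phi_j$. Obtain $\chi_j$ and $\omega_j$ by one exchange between neighbors.
\item Solve \eqref{eq:evp} in each subdomain and assemble $A_c$.
\end{enumerate}
Every solve in these steps takes place inside a single subdomain.

\subsection{A prescribed partition of unity}\label{sec:boot}
If the partition of unity is given, or if (H2) fails, S2S can compute its own weights. We use the continuation developed for directed Laplacians and M-matrices in \cite{AJSS,Cohen}. It is useful here because the bound of Lemma~\ref{lem:HS} does not depend on the intermediate weights.

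Let $n:=|\Gamma|\ge1$, let $B_\Gamma$ be the principal submatrix of $B$ on $\Gamma$, and let $\tau\ge2$ be an upper bound for $\|(I-B_\Gamma)^{-1}\|_\infty$. By \eqref{eq:rep}, the vector $s=L^{-1}\one$ satisfies $(I-B)s\ge\one/\max_xL_{xx}$. Hence this norm is at most the condition number $\|L\|_\infty\|L^{-1}\|_\infty$.

\begin{theorem}[Weights by continuation]\label{thm:boot}
Assume (H1), and fix a partition of unity and $\theta\in(0,1)$. A balanced weight that is positive on $\Gamma$ can be computed with $O(\log\tau)$ constructions of a coarse space and $O(\log^3(n\tau))$ transposed S2S iterations. The implied constants depend only on $\theta$. All coarse spaces involved satisfy the bound of Lemma~\ref{lem:HS} with $\cS=\Gamma$.
\end{theorem}
\begin{proof}
All weights in this proof vanish outside $\Gamma$. For $t\in[0,1]$, let $F_t:=I-tB_\Gamma$. Then $F_t^{-1}\ge I$ entrywise, and $\|F_t^{-1}\|_\infty\le\min\{\tau,(1-t)^{-1}\}$. We maintain a vector $\pi$ with
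\begin{equation}\label{eq:inv}
\tfrac12\one\le F_t^\top\pi\le\tfrac32\one,
\end{equation}
starting from $t=0$ and $\pi=\one$. Condition \eqref{eq:inv} implies $\pi\ge\frac12$ on $\Gamma$, $\|\pi\|_1\le\frac32n\tau$ and $tB^\top\pi\le\pi$. The proofs of Lemma~\ref{lem:contr}, Theorem~\ref{thm:main} and Lemma~\ref{lem:HS} use only $E_j\ge0$, $E_j\one\le\one$, the balance condition and the invertibility of $A$. They therefore apply with $tE_j$ in place of $E_j$.

For $g\in\R^\Gamma$, apply $k$ iterations of S2S, starting from zero, to $(I-tG)w=(g|_{\cS_j})_j$. Define $Zg:=\overline{w^k}$. The exact solution satisfies $\overline w=F_t^{-1}g$, so $\|e^0\|_A^2=\sum_x\pi g\overline w\le\frac32n\tau^2\|g\|_\infty^2$, where now $A=I-tG$. Moreover $g-F_tZg=\overline{r^k}$. By Lemma~\ref{lem:contr}, \eqref{eq:polar} and \eqref{eq:err},
\[
\|g-F_tZg\|_\infty^2\le2\|r^k\|^2\le4\|e^k\|_A^2\le\frac{12\,n\tau^2\theta^{2k}}{1-\theta}\|g\|_\infty^2 .
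\]
Thus $\|F_t^{-1}-Z\|_\infty\le\frac18$ for some $k=O(\log(n\tau))$.

Set $t':=1$ if $1-t\le1/(2\tau)$, and $t':=(1+t)/2$ otherwise. In both cases $(t'-t)\|F_t^{-1}\|_\infty\le\frac12$. Hence
\[
\|I-ZF_{t'}\|_\infty\le\|F_t^{-1}(F_t-F_{t'})\|_\infty+\|(F_t^{-1}-Z)F_{t'}\|_\infty\le\tfrac12+\tfrac14 .
\]
The iteration $\pi'\leftarrow\pi'+Z^\top(\one-F_{t'}^\top\pi')$ multiplies its residual by $(I-ZF_{t'})^\top$, and so contracts it by $\frac34$ in the $1$-norm. Starting from zero, it reaches \eqref{eq:inv} for $t'$ in $O(\log(2n))$ steps. Each application of $Z^\top$ consists of the $k$ iterations, transposed and taken in reverse order. After $O(\log\tau)$ stages we have $t=1$, and then \eqref{eq:inv} shows that $\pi$ is balanced.
\end{proof}

\section{Conclusions}\label{sec:concl}
For nonsingular M-matrices with nonnegative row sums, balanced weights make the S2S method with one smoothing step stable for every coarse space. They also turn the threshold of the local eigenvalue problems into a bound for the global convergence factor, for any decomposition and any degree of nonsymmetry. If the column sums are nonnegative as well, the partition of unity, the weights and the coarse space can all be computed locally.

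Two questions remain open. We have not proved a mesh-independent dimension bound for the partition of unity of Theorem~\ref{thm:local}, since Lemma~\ref{lem:HS} ignores any decay of $\pi_j$ near $\Gamma_j$. Moreover, the construction of the weights relies on the maximum principle, so non-monotone discretizations and elliptic systems are not covered.

\section{Appendix}
We prove the mean value inequality used in Theorem~\ref{thm:dim}. The argument is De Giorgi's iteration; see \cite{CG} for such inequalities on graphs in the symmetric case. We include it to make the dependence on the convection explicit. We use the Faber--Krahn inequality on $\Z^d$ \cite{Barlow,CG}: every finitely supported $g$ satisfies
\begin{equation}\label{eq:FK}
\|g\|_2^2\le C_d\,|\operatorname{supp}g|^{2/d}\,\|\nabla g\|_2^2 .
\end{equation}

\begin{lemma}[Mean value inequality]\label{lem:mv}
Let $L$ be given by \eqref{eq:upwind}, let $x_0\in\Z^d$, and let $r$ be an integer with $0\le r\le\delta/h$. If $g\ge0$ vanishes outside $\Omega$ and $Lg\le0$ on $\Omega\cap Q(x_0,r)$, then
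\[
g(x_0)\le\frac{C_d\,\kappa^{d/2}}{(r+1)^d}\sum_{x\in Q(x_0,r)}g(x).
\]
\end{lemma}
\begin{proof}
We first prove the quadratic version
\begin{equation}\label{eq:L2}
g(x_0)^2\le\frac{C_d\,\kappa^{d/2}}{(r+1)^d}\sum_{Q(x_0,r)}g^2 .
\end{equation}
We may assume $r\ge1$ and $g(x_0)>0$. Choose $p$ with $2^p\le r<2^{p+1}$. For a number $t>0$ and $i=0,\dots,p$, set
\[
Q_i:=Q(x_0,2^{p-i}),\qquad t_i:=t(1-2^{-i}),\qquad Y_i:=t^{-2}\sum_{Q_i}(g-t_i)_+^2 .
\]
Fix $i<p$, and let $v:=(g-t_{i+1})_+$. By \eqref{eq:upwind}, $Lv\le0$ on $\Omega\cap Q_0$. Let $\ell:=2^{p-i-1}$ and $\eta(x):=\min\{1,(2\ell-|x-x_0|_\infty)_+/\ell\}$. Then $\eta=1$ on $Q_{i+1}$, and the support of $\eta$ lies in $Q_i$ together with its neighbors. We have
\[
(\eta v)^\top L(\eta v)=\sum_{x\in\Omega}\eta^2v\,Lv+\sum_x\sum_{y\sim x}k_{xy}\,v(x)v(y)\,\eta(x)\bigl(\eta(x)-\eta(y)\bigr).
\]
The first sum is nonpositive. In the second, the diffusive part symmetrizes to
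\[
\frac12\sum_x\sum_{y\sim x}a_{xy}v(x)v(y)\bigl(\eta(x)-\eta(y)\bigr)^2\le d\Lambda\ell^{-2}t^2Y_i,
\]
and the convective part is at most $2d\beta h\ell^{-1}t^2Y_i$. Since $h\ell\le\delta$, estimate \eqref{eq:coercive} gives
\[
\|\nabla(\eta v)\|_2^2\le2d\kappa\,\ell^{-2}t^2Y_i .
\]
On the support of $\eta v$ we have $g-t_i>2^{-i-1}t$, so this support has at most $4^{i+1}Y_i$ points. By \eqref{eq:FK},
\[
Y_{i+1}\le C_1\kappa\,4^{i-p}\,(4^iY_i)^{2/d}\,Y_i,
\]
where $C_1\ge1$ depends only on $d$. Define $\varepsilon\le1$ by $C_1\kappa\varepsilon^{2/d}=2^{-d-2}$, and choose $t$ so that $Y_0=\varepsilon2^{dp}$. By induction, $Y_i\le\varepsilon2^{dp-(d+2)i}$ for all $i\le p$. Hence $Y_p\le1$, which gives $g(x_0)\le2t$. Since $t^2=\varepsilon^{-1}2^{-dp}\sum_{Q_0}g^2$ and $2^p\ge(r+1)/2$, this proves \eqref{eq:L2}.

To pass to the first power, let $\zeta(x):=r+1-|x-x_0|_\infty$, and let $x_1$ maximize $\zeta^dg$ over $Q(x_0,r)$. Set $r_1:=\lfloor\zeta(x_1)/2\rfloor\le r$. On $Q(x_1,r_1)$ we have $\zeta\ge\zeta(x_1)/2$. Thus this cube lies in $Q(x_0,r)$, and $g\le2^dg(x_1)$ on it. Applying \eqref{eq:L2} at $x_1$ with radius $r_1$, and using $r_1+1\ge\zeta(x_1)/2$, we get
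\[
g(x_1)^2\le C_d\,\kappa^{d/2}\,\zeta(x_1)^{-d}\,g(x_1)\sum_{Q(x_0,r)}g .
\]
The claim follows from $(r+1)^dg(x_0)\le\zeta(x_1)^dg(x_1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AJSS} A.~Ahmadinejad, A.~Jambulapati, A.~Saberi, and A.~Sidford, \emph{Perron--Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications}, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2019.

\bibitem{AJNT} H.~Al Daas, P.~Jolivet, F.~Nataf, and P.-H.~Tournier, \emph{A robust two-level Schwarz preconditioner for sparse matrices}, arXiv:2401.03915, 2024.

\bibitem{AJR} H.~Al Daas, P.~Jolivet, and T.~Rees, \emph{Efficient algebraic two-level Schwarz preconditioner for sparse matrices}, arXiv:2201.02250, 2022.

\bibitem{BL} I.~Babu\v{s}ka and R.~Lipton, \emph{Optimal local approximation spaces for generalized finite element methods with application to multiscale problems}, Multiscale Model. Simul., 9 (2011), pp.~373--406.

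\bibitem{Barlow} M.~T.~Barlow, \emph{Random Walks and Heat Kernels on Graphs}, Cambridge University Press, 2017.

\bibitem{BP} A.~Berman and R.~J.~Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}, SIAM, Philadelphia, 1994.

\bibitem{BDGMS} N.~Bootland, V.~Dolean, I.~G.~Graham, C.~Ma, and R.~Scheichl, \emph{Overlapping Schwarz methods with GenEO coarse spaces for indefinite and non-self-adjoint problems}, arXiv:2110.13537, 2021.

\bibitem{CS} X.-C.~Cai and M.~Sarkis, \emph{A restricted additive Schwarz preconditioner for general sparse linear systems}, SIAM J. Sci. Comput., 21 (1999), pp.~792--797.

\bibitem{CW} X.-C.~Cai and O.~B.~Widlund, \emph{Domain decomposition algorithms for indefinite elliptic problems}, SIAM J. Sci. Statist. Comput., 13 (1992), pp.~243--258.

\bibitem{CV} G.~Ciaramella and T.~Vanzan, \emph{Spectral substructured two-level domain decomposition methods}, arXiv:1908.05537, 2019.

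\bibitem{Claeys} X.~Claeys, \emph{Coarse space preconditioning for generalized optimized Schwarz methods. Part I: continuous case}, arXiv:2608.08505, 2026.

\bibitem{Cohen} M.~B.~Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Sidford, and A.~Vladu, \emph{Faster algorithms for computing the stationary distribution, simulating random walks, and more}, in Proc. IEEE Symposium on Foundations of Computer Science, 2016.

\bibitem{CG} T.~Coulhon and A.~Grigor'yan, \emph{Random walks on graphs with regular volume growth}, Geom. Funct. Anal., 8 (1998), pp.~656--701.

\bibitem{DNSS} V.~Dolean, F.~Nataf, R.~Scheichl, and N.~Spillane, \emph{Analysis of a two-level Schwarz method with coarse spaces based on local Dirichlet-to-Neumann maps}, Comput. Methods Appl. Math., 12 (2012), pp.~391--414.

\bibitem{EVK} G.~Earle and B.~Van Koten, \emph{Aggregation methods for computing steady-states in statistical physics}, arXiv:2209.11164, 2022.

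\bibitem{FS} A.~Frommer and D.~B.~Szyld, \emph{An algebraic convergence theory for restricted additive Schwarz methods using weighted max norms}, SIAM J. Numer. Anal., 39 (2001), pp.~463--479.

\bibitem{Lions} P.-L.~Lions, \emph{On the Schwarz alternating method. II}, in Second International Symposium on Domain Decomposition Methods, SIAM, 1989, pp.~47--70.

\bibitem{NR} R.~Nabben and L.~Rooch, \emph{Optimal transfer operators for nonsymmetric two-grid methods}, arXiv:2604.21648, 2026.

\bibitem{NP} F.~Nataf and E.~Parolin, \emph{Coarse spaces for non-symmetric two-level preconditioners based on local generalized eigenproblems}, arXiv:2404.02758, 2024.

\bibitem{Notay12} Y.~Notay, \emph{Aggregation-based algebraic multigrid for convection-diffusion equations}, SIAM J. Sci. Comput., 34 (2012), pp.~A2288--A2316.

\bibitem{Notay20} Y.~Notay, \emph{Analysis of two-grid methods: the nonnormal case}, Math. Comp., 89 (2020), pp.~807--827.

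\bibitem{Pechstein} C.~Pechstein, \emph{A unified theory of non-overlapping Robin--Schwarz methods -- continuous and discrete, including cross points}, arXiv:2204.03436, 2022.

\bibitem{GenEO} N.~Spillane, V.~Dolean, P.~Hauret, F.~Nataf, C.~Pechstein, and R.~Scheichl, \emph{Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps}, Numer. Math., 126 (2014), pp.~741--770.

\bibitem{SMS} A.~Strehlow, C.~Ma, and R.~Scheichl, \emph{Fast-convergent two-level restricted additive Schwarz methods based on optimal local approximation spaces}, arXiv:2408.16282, 2024.

\bibitem{Xu} X.~Xu, \emph{Convergence analysis of two-grid methods for nonsymmetric positive definite systems}, arXiv:2204.07918, 2022.

\end{thebibliography}

\end{document}
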